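# Single-Machine Scheduling of Unit-Time Jobs with Earliness and Tardiness Penalties Beyond the Dominance Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Dessouky showed that the total weighted earliness and tardiness of $n$ unit-time jobs with rational due dates can be minimized on one machine in polynomial time if the penalties meet their Dominance Condition. We introduce the *$k$-Dominance Condition*, of which theirs is the case $k=0$, and solve the problem under it in $O(n^{3k+9})$ operations for every fixed $k$. Unless P = NP, no further extension of this kind is possible. Suppose a condition depends only on the order of the earliness penalties and the order of the tardiness penalties, and survives the deletion of jobs. Then either it implies $k$-dominance for some fixed $k$, or the problem is NP-hard under it. We also prove that the unrestricted problem, whose complexity they left open, is strongly NP-hard. For every fixed $\delta>0$, this holds even if all due dates are multiples of $1/2$ and the two penalties of each job are within a factor $1+\delta$ of each other.

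**Keywords:** Single-machine scheduling, earliness and tardiness penalties, unit-time jobs, dynamic programming, computational complexity.

## 1 Introduction

In just-in-time production a job incurs a holding cost when it is finished early and a delay cost when it is finished late. Baker and Scudder (1990) survey the resulting scheduling problems. With arbitrary processing times, the single-machine problem is NP-hard even for unit penalties [Garey et al. (1988)], and strongly so [Wan and Yuan (2013)].

Identical processing times are more tractable. Garey et al. (1988) solve the case of unit penalties in $O(n\log n)$ time, and Mosheiov and Yovel (2006) treat arbitrary penalties with a common due date. Due dates that are multiples of the processing time lead to an assignment problem. For arbitrary due dates, Verma and Dessouky (1998) assume that the earliness and the tardiness penalties can be sorted simultaneously. They prove that a time-indexed linear program then has an integral optimal vertex, and so obtain a polynomial-time algorithm. They leave the complexity of the general problem open.

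Later, Hassin and Shani (2005) studied common processing times and non-execution penalties, and van den Akker et al. (2010) applied the time-indexed approach to weighted tardiness with release dates. Honorato-Droguett et al. (2025) use the theorem of Verma and Dessouky to separate weighted unit intervals, and give combinatorial algorithms for two special cases with symmetric penalties. That theorem is the closest predecessor of our work, and we know of no earlier hardness result for the problem below.

Let $N=\{1,\dots,n\}$ be a set of unit-time jobs. Job $i$ has a due date $d_i$, an earliness penalty $\alpha_i$ and a tardiness penalty $\beta_i$, all nonnegative rationals. Completing it at time $c$ costs
$$f_i(c):=\alpha_i\max(0,d_i-c)+\beta_i\max(0,c-d_i).$$

**Problem 1.1** Find completion times $C_i\ge1$, with $|C_i-C_j|\ge1$ for $i\ne j$, that minimize $\sum_{i\in N}f_i(C_i)$.

For $j\in S\subseteq N$, the *rank* of $j$ in $S$ is
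$$r_S(j):=|\{\alpha_i: i\in S,\ \alpha_i<\alpha_j\}|+|\{\beta_i: i\in S,\ \beta_i<\beta_j\}|.$$
It counts distinct penalty values, however many jobs carry them.

**Definition 1.1 ($k$-Dominance Condition)** There is an indexing of the jobs under which $r_{\{j,\dots,n\}}(j)\le k$ for every $j$.

For $k=0$ this says that $\alpha_1\le\dots\le\alpha_n$ and $\beta_1\le\dots\le\beta_n$, which is the Dominance Condition. For $k\ge1$ it also covers the following penalty structures.

*Few Earliness Penalties:* The $\alpha_i$ take at most $k+1$ values and the $\beta_i$ are arbitrary. Index the jobs by $\beta_i$. The case of few tardiness penalties is symmetric.

*Few Conflicts per Job:* For each job $j$, at most $k$ jobs $i$ have $(\alpha_i-\alpha_j)(\beta_i-\beta_j)<0$. Index the jobs by $\beta_i$ and break ties by $\alpha_i$.

*Few Exceptional Types:* Dominance holds after the removal of any number of jobs that carry at most $k/2$ distinct pairs $(\alpha_i,\beta_i)$. Index these jobs last.

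To measure how far such an extension can go, we use the following notion.

**Definition 1.2** An *ordinal condition* is a class of finite lists of pairs $(\alpha_i,\beta_i)$ that is closed under reordering, under deletion of pairs, and under every change of values that preserves all comparisons $(<,=,>)$ among the $\alpha_i$ and all comparisons among the $\beta_i$.

The $k$-Dominance Condition is ordinal for every $k$. We prove three results.

1. For every fixed $k$, Problem 1.1 is solvable in polynomial time under $k$-dominance (Theorem 3.1).
2. Under every ordinal condition that does not imply $k$-dominance for some fixed $k$, the problem is NP-hard, with penalties encoded in binary (Theorem 4.1).
3. The general problem is strongly NP-hard, even for half-integral due dates and nearly symmetric penalties (Theorem 5.1).

Here *half-integral* means a multiple of $1/2$.

The linear program of Verma and Dessouky loses integrality already for $k=1$, so we use dynamic programming. Splitting the time axis at the job of lowest priority is an idea of Baptiste (2000). In our setting other jobs can cross the splitting point, and there are too many possible sets of such jobs to list. We show that it suffices to count them by penalty value, even though the two subproblems may then disagree about which jobs cross.

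## 2 Problem Formulation

We first restrict the completion times to a finite set and then set up the recursion. Define the set of *locations*
$$J:=\{1,\dots,n\}\cup\{d_i+z:\ i\in N,\ z\in\mathbb Z,\ |z|<n,\ d_i+z\ge1\}.$$
Then $|J|\le2n^2$. The next lemma is a variant of Proposition 2.1 of Verma and Dessouky.

**Lemma 2.1** *Some optimal schedule has all its completion times in $J$. In particular, if the due dates are half-integral, some optimal schedule is half-integral.*

**Proof:** Among the optimal schedules, take one that minimizes $\sum C_i$. Consider a maximal block of jobs without idle time. Suppose it does not start at time $0$ and has no job with $C_i=d_i$. Then it can be shifted slightly in either direction, and the cost is linear in the shift. By optimality the cost is constant, so a shift to the left contradicts our choice. Hence every block starts at time $0$ or contains an on-time job. ■

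A suitable indexing can be found greedily, in the manner of the smallest-last ordering of Matula and Beck (1983).

**Lemma 2.2** *The $k$-Dominance Condition holds if and only if every nonempty $S\subseteq N$ contains a job $j$ with $r_S(j)\le k$. In that case an indexing is obtained by repeatedly removing a job of least rank among the remaining jobs.*

**Proof:** Given an indexing as in Definition 1.1, the first job $j$ of $S$ has $r_S(j)\le r_{\{j,\dots,n\}}(j)\le k$. Conversely, if every $S$ contains such a job, each job has rank at most $k$ when it is removed. ■

Fix such an indexing until the end of Section 3. A job $i$ completed at time $c$ gets the *label* $(+,\beta_i)$ if $c\ge d_i$, and the label $(-,\alpha_i)$ otherwise. The second entry is the *rate* of the label. The job *crosses* time $s$ if $d_i\le s<c$ or $c<s<d_i$. Define
$$L_j:=\{(-,\alpha_i): i>j,\ \alpha_i<\alpha_j\}\cup\{(+,\beta_i): i>j,\ \beta_i<\beta_j\},$$
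so that $|L_j|\le k$. The next proof uses the interchange and the tie-breaking rule of Verma and Dessouky.

**Lemma 2.3** *Some optimal schedule with completion times in $J$ has the following property: if $i>j$ and job $i$ crosses $C_j$, then the label of job $i$ belongs to $L_j$.*

**Proof:** Among the optimal schedules with completion times in $J$, take one that minimizes $\sum_i i\,|C_i-d_i|$. Suppose $i>j$, $d_i\le C_j<C_i$ and $\beta_i\ge\beta_j$. Interchange the two jobs. The cost changes by at most $(\beta_j-\beta_i)(C_i-C_j)\le0$, and the secondary objective by at most $(j-i)(C_i-C_j)<0$. This is a contradiction. The case $C_i<C_j<d_i$, $\alpha_i\ge\alpha_j$ is symmetric. ■

We use vectors with one coordinate for each label. Let $W_j$ be the set of vectors with entries in $\{0,\dots,n-1\}$ that vanish outside $L_j$, and let $W:=\bigcup_jW_j$. Then $|W_j|\le n^k$ and $|W|\le n^{k+1}$.

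Suppose job $j$ is completed at time $c$. Let $\mathbf e_j(c,s)$ be the unit vector of its label if it crosses $s$, and zero otherwise. Let $g_j(c;s,t)$ be the rate of its label times the length of the part of $[s,t]$ that lies between $d_j$ and $c$. Finally, put $s_0:=-1$ and $t_0:=1+\max(J\cup\{d_1,\dots,d_n\})$.

**Problem 2.1** Compute $F^*:=F_1(s_0,\mathbf 0,t_0,\mathbf 0)$, where $F_j(s,\mathbf u,t,\mathbf v)$ is defined as follows for $s<t$ in $J\cup\{s_0,t_0\}$ and $\mathbf u,\mathbf v\in W$.

For $j=n+1$, the value is $0$ if $\mathbf u=\mathbf v=\mathbf 0$, and $\infty$ otherwise. For $j\le n$, consider all $c\in J$ for which
$$\mathbf u':=\mathbf u-\mathbf e_j(c,s)\ge\mathbf 0,\qquad \mathbf v':=\mathbf v-\mathbf e_j(c,t)\ge\mathbf 0.$$
The value is the least of the terms
$$g_j(c;s,t)+F_{j+1}(s,\mathbf u',t,\mathbf v')\tag{2.1}$$
with $c\notin[s,t]$, and the terms
$$g_j(c;s,t)+F_{j+1}(s,\mathbf u',c,\mathbf w)+F_{j+1}(c,\mathbf w,t,\mathbf v')\tag{2.2}$$
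with $s+1\le c\le t-1$ and $\mathbf w\in W_j$. It is $\infty$ if there is no such term.

The vectors $\mathbf u$ and $\mathbf v$ are meant to count, by label, the jobs among $j,\dots,n$ that cross $s$ and $t$.

**Example 2.1** Let $(d_1,\alpha_1,\beta_1)=(2,1,4)$ and $(d_2,\alpha_2,\beta_2)=(1.5,4,1)$. Up to indexing, this is one of the fractional examples of Verma and Dessouky. Their relaxation has a solution of cost $1$, whereas the optimal schedule $C_1=2$, $C_2=3$ costs $3/2$.

Here $L_1=\{(+,1)\}$. The recursion splits at $c=2$, with $\mathbf w$ the unit vector of $(+,1)$. The right subproblem chooses $c=3$ for job 2 and pays $1$. The left subproblem pays $1/2$, whether it chooses $c=3$ or $c=2.5$.

## 3 Polynomial Solvability Under $k$-Dominance

We show that $F^*$ is the optimal value of Problem 1.1. One inequality follows by tracing an optimal schedule through the recursion. For the other we must build a schedule from choices that need not agree with each other.

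**Proposition 3.1** *$F^*$ is at most the optimal value of Problem 1.1.*

**Proof:** Take the schedule of Lemma 2.3 and put $\mathbf u_j(s):=\sum_{i\ge j}\mathbf e_i(C_i,s)$. This vector is zero for $s\in\{s_0,t_0\}$, and it belongs to $W_l$ if $s=C_l$ with $l<j$. We claim that for consecutive points $s<t$ of $\{s_0,t_0,C_1,\dots,C_{j-1}\}$,
$$F_j(s,\mathbf u_j(s),t,\mathbf u_j(t))\le\sum_{i\ge j}g_i(C_i;s,t).$$
We use backward induction on $j$. For $j=n+1$ both sides are zero. For $j\le n$, choose $c=C_j$. If $C_j\notin[s,t]$, apply (2.1). Otherwise $s+1\le C_j\le t-1$, and we apply (2.2) with $\mathbf w=\mathbf u_{j+1}(C_j)$, together with the identity
$$g_i(C_i;s,C_j)+g_i(C_i;C_j,t)=g_i(C_i;s,t).$$
For $j=1$ the claim reads $F^*\le\sum_if_i(C_i)$. ■

**Proposition 3.2** *A schedule of cost $F^*$ can be constructed from the minimizing choices in Problem 2.1.*

**Proof:** Expand $F^*$ along minimizing choices. This gives a tree. A node at level $j\le n$ has an interval $(s,t]$, a vector at each endpoint, and a chosen location $c\notin\{s,t\}$. The intervals of each level partition $(s_0,t_0]$. Call $c$ a *cut point* if the node uses (2.2). The cut points lie in $J$ and are pairwise at least one apart, so it suffices to assign the jobs to them.

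If $d_j$ and $c$ are both at most $s$, or both greater than $t$, the node pays nothing and changes neither vector. For every other node we draw an *arc*, namely the part of the directed segment from $d_j$ to $c$ that lies in $[s,t]$. It may be a single point. The arc carries the label that job $j$ has when completed at $c$. Its cost, rate times length, is $g_j(c;s,t)$. The arcs therefore cost $F^*$ in total.

An arc *starts at job $j$* if $d_j\in(s,t]$, and otherwise *enters* through an endpoint. It *stops at the cut point $c$* if $c\in(s,t)$, and otherwise *leaves* through an endpoint. An arc with sign $+$ can only enter through $s$ and leave through $t$, and for sign $-$ the roles are reversed. By the definition of crossing, an arc enters or leaves through an endpoint exactly when its node subtracts the unit vector of its label at that endpoint.

The vectors at $s_0$ and $t_0$ are zero, so no arc enters or leaves there. Now let $c$ be a cut point created with the vector $\mathbf w$. The later nodes with right endpoint $c$ form a chain, along which the vector at $c$ falls from $\mathbf w$ to $\mathbf 0$. The same is true of the later nodes with left endpoint $c$. Hence, for each label, equally many arcs leave through $c$ and enter through $c$. Pair them off arbitrarily.

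The pairings join the arcs into sequences with a common label. A sequence passes through cut points in strictly monotone order, so it is not a cycle. It is thus a path that starts at a job and stops at a cut point. Exactly one arc starts at each job, and exactly one stops at each cut point. The paths therefore match the jobs to the cut points.

Complete job $j$ at the end $C_j$ of its path. That path runs from $d_j$ to $C_j$, either rightward at rate $\beta_j$ or leftward at rate $\alpha_j$. Its cost is $f_j(C_j)$, and the schedule costs $F^*$. ■

Together, the two propositions give our extension of the theorem of Verma and Dessouky.

**Theorem 3.1** *Let $k\ge0$ be fixed. If the penalties meet the $k$-Dominance Condition, Problem 1.1 can be solved with $O(n^{3k+9})$ arithmetic operations on numbers of polynomial length. For $k=0$, $O(n^7)$ operations suffice.*

**Proof:** Index the jobs by Lemma 2.2 and solve Problem 2.1. There are $O(n|J|^2|W|^2)=O(n^{2k+7})$ values to compute, and each is a minimum of $O(|J|n^k)=O(n^{k+2})$ terms. For $k=0$ we have $|W|=1$. Every finite value is a sum of $O(n^2)$ numbers $g_j(c;s,t)$, so it has polynomial length. Propositions 3.1 and 3.2 then yield an optimal schedule. ■

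## 4 Hardness Without $k$-Dominance

In this section we show that Theorem 3.1 covers every tractable ordinal condition, unless P = NP. We first prove hardness when each job may miss its due date in one direction only. We then show that every ordinal condition not covered by Theorem 3.1 can imitate such jobs. It is convenient to allow forbidden periods, infinite penalties and negative times.

**Definition 4.1** A *window instance* consists of:

- *windows* $[a_1,b_1],\dots,[a_\omega,b_\omega],[a_{\omega+1},\infty)$ with half-integral endpoints and $a_{l+1}\ge b_l+3$;
- jobs with half-integral due dates in $[a_1,a_{\omega+1}]$ and penalties in $\{1,2,\dots\}\cup\{\infty\}$, where $\infty\cdot0=0$;
- an integer $Z\ge0$.

Its *span* is $a_{\omega+1}-a_1$. A schedule is *admissible* if its completion times are half-integral, lie in the windows, and are pairwise at least one apart. The question is whether some admissible schedule costs at most $Z$.

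**Lemma 4.1** *Translate a window instance so that $a_1=1$. For each $l\le\omega$, add jobs, called blockers, with due dates*
$$b_l+1,\ b_l+2,\ \dots,\ b_l+\lfloor a_{l+1}-b_l\rfloor-2,\quad\text{and}\quad a_{l+1}-1.$$
*Replace each finite penalty $w$ by any rational in $[w,\,w+w/(4Z+4)]$. Use any rationals not less than $2Z+2$ for the infinite penalties and for the penalties of the blockers. The resulting instance of Problem 1.1 has optimal value at most $Z+1/4$ if and only if the window instance has the answer yes.*

**Proof:** Consecutive due dates of blockers in one gap differ by $1$ or $3/2$. So if all blockers are on time, the completion times left for other jobs are exactly the windows. An admissible schedule of cost at most $Z$ therefore extends to a schedule of cost at most $Z+Z/(4Z+4)\le Z+1/4$.

Conversely, suppose the optimal value is at most $Z+1/4$, and take a half-integral optimal schedule (Lemma 2.1). A deviation at a rate of $2Z+2$ or more would cost at least $Z+1$. Hence the blockers are on time and no formerly infinite penalty is incurred. The original jobs form an admissible schedule. Its original cost is half-integral and at most $Z+1/4$, so it is at most $Z$. ■

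The number of blockers is at most the span. Call a window instance *one-sided* if every job is either a *forward job*, with $\alpha_i=\infty$ and $\beta_i$ finite, or a *backward job*, with $\beta_i=\infty$ and $\alpha_i$ finite.

We reduce from the question whether a simple planar graph $G=(V,E)$ has a vertex cover of size at most $\kappa$, where $\kappa\le|V|$. This problem is NP-complete [Garey et al. (1976)]. We use the following theorem of Rosenstiehl and Tarjan (1986) and Tamassia and Tollis (1986). In polynomial time one can represent the vertices of $G$ by disjoint vertical segments $\{x_v\}\times[y_v,y'_v]$, and each edge $e$ by a horizontal segment at a height $y_e$ that joins the segments of its ends and meets no other vertex segment. All coordinates are positive integers of size $O(|V|)$.

*Polygons.* We call the two coordinates *column* and *row*. Give each vertex $v$ the rectangle $[20x_v,20x_v+5]\times[4y_v-1,4y'_v+2]$, and call its lower side the *base* of $v$. For each edge $e=uv$ with $x_u<x_v$, attach to the rectangles of $u$ and $v$, respectively, the arms
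$$[20x_u+5,20x_u+10]\times[4y_e,4y_e+1],\qquad[20x_u+11,20x_v]\times[4y_e,4y_e+1].$$
Their facing sides, in columns $20x_u+10$ and $20x_u+11$, are the *tips* of $e$. We obtain disjoint simple polygons, one for each vertex.

The integer points on the vertical sides of the polygons are called *slots*. They cut each boundary into a cycle of *pieces*, each of which is a vertical unit segment or a whole horizontal side. No slot lies strictly between the ends of a horizontal piece. Two slots in one row are at least $5$ apart, unless they lie on the two tips of one edge. In that case they are $1$ apart, and we call them a *close pair*.

*Times and prices.* Let $K$ and $R$ be the largest column and row. Put $q:=K+5$, let $\ell$ be the least positive integer with $2^\ell\ge(2R+1)q\ell$, and put
$$\Lambda:=q\ell,\qquad A:=(1+1/q)^\Lambda-1,\qquad D:=\lceil qA/2\rceil.$$
We have $2^\ell\le A+1\le3^\ell$ and $\ell=O(\log(Rq))$, so all these numbers are polynomially bounded in $|V|$. The slot $\sigma$ in column $c$ and row $r$ has the *offset*, *time* and *price*
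$$o(\sigma):=r\Lambda+c,\qquad\tau(\sigma):=(-1)^r(D+o(\sigma)),\qquad p(\sigma):=\pi(o(\sigma)),$$
where $\pi(z):=\Omega\,(q/(q+1))^z$ and $\Omega$ is a scale factor fixed below. Thus successive rows lie on alternate sides of time $0$, further and further out.

The times of two slots differ by at least $5$ unless they form a close pair. A close pair with times $\tau,\tau+1$ gets the window $[\tau,\tau+3/2]$. Every other slot, with time $\tau$, gets the window $[\tau,\tau+1/2]$. The unbounded window begins at $D+\max_\sigma o(\sigma)+q+1$.

A job *occupies* $\sigma$ if it is completed at $\tau(\sigma)$ or $\tau(\sigma)+1/2$. In an admissible schedule, the jobs in bounded windows occupy distinct slots.

*Jobs.* There is one job for each piece, so there are as many jobs as slots. Let the piece have ends $\sigma,\sigma'$ with $o(\sigma)<o(\sigma')$. We call $\sigma$ the *home* of the job. Its finite penalty is
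$$w:=\frac{p(\sigma)-p(\sigma')}{|\tau(\sigma')-\tau(\sigma)|}.$$
If $\tau(\sigma')>\tau(\sigma)$, it is a forward job with due date $\tau(\sigma)$. Otherwise it is a backward job with due date $\tau(\sigma)+1/2$. The *preferred time* in a slot $\rho$ is $\tau(\rho)$ for a forward job and $\tau(\rho)+1/2$ for a backward job.

Choose $\Omega$, of polynomial length, so that all slot prices and all penalties $w$ are multiples of $12|V|$. The *excess* of a job in a schedule is its cost, plus the price of the slot it occupies (zero in the unbounded window), minus the price of its home. The prices play the role of dual variables in an assignment problem.

**Lemma 4.2** *In an admissible schedule, the excess of a job is zero if it occupies an end of its piece at the preferred time. Otherwise it is at least $6|V|$.*

**Proof:** A finite excess is a multiple of $6|V|$, so only its sign matters. The job has finite cost in a slot $\rho$ only if $\rho=\sigma$ or $\tau(\rho)$ lies on the same side of $\tau(\sigma)$ as $\tau(\sigma')$. The cost is then $w|\tau(\rho)-\tau(\sigma)|$ at the preferred time and $w/2$ more at the other time. So it suffices to examine preferred times. At home the excess is zero.

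Let $x=o(\sigma)$ and $x'=o(\sigma')$. In a slot of finite cost that has offset $z$ and whose time has the sign of $\tau(\sigma')$, the excess is
$$\varphi(z):=\pi(z)-\pi(x')+w(z-x').$$
This function is strictly convex and vanishes at $x'$.

For a horizontal piece, $\varphi$ also vanishes at $x$. Hence it is positive for $z>x'$. Every slot of finite cost other than $\sigma$ and $\sigma'$ is of this form.

For a vertical piece, $x'=x+\Lambda$ and $w=\pi(x')A/\Delta$, where $\Delta=2D+2x+\Lambda$. Since $x\le R\Lambda-5$ and $A\ge(2R+1)\Lambda-1$, we have $qA<\Delta<(q+1)A$. Therefore
$$\varphi(x'-1)=\frac{\pi(x')}{q}-w>0,\qquad\varphi(x'+1)=w-\frac{\pi(x')}{q+1}>0.$$
By convexity, $\varphi$ is positive at every integer other than $x'$. The remaining slots of finite cost lie between $\tau(\sigma)$ and time $0$. Their prices exceed $p(\sigma)$, so the excess is positive there too.

Only a forward job has finite cost in the unbounded window, and such a job has $\tau(\sigma')>0$. For both kinds of piece we found $\varphi(x'+1)>0$, that is, $w>\pi(x')/(q+1)$. At a time $D+z$ with $z\ge x'+q+1$, the excess is thus $w(z-x')-\pi(x')>0$. ■

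Call an admissible schedule *tight* if all excesses are zero. In a tight schedule, call a vertex *selected* if the job of its base is not at home.

**Lemma 4.3** *A set of vertices is the selected set of some tight schedule if and only if it is a vertex cover of $G$.*

**Proof:** By Lemma 4.2, a tight schedule assigns the pieces to distinct ends, at the preferred times. A cycle admits exactly two such assignments: orient it, and send each piece to its head. The vertex is selected exactly when the orientation is counterclockwise. It remains to decide which choices of orientations are free of overlaps.

Two jobs overlap exactly when they occupy a close pair, with a backward job in the earlier slot and a forward job in the later one. A slot in an even row holds a backward job exactly when it holds the job of a vertical piece at home. In an odd row this statement holds with "forward" in place of "backward", and time runs against the columns. In both cases, an overlap occurs exactly when the slot in the smaller column holds a vertical job at home and the other slot does not.

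Let $e=uv$ with $x_u<x_v$. The upper ends of its tips are not homes of vertical jobs, so no overlap occurs there. A counterclockwise orientation runs upward along the tip of $u$ and downward along the tip of $v$. So the job of the tip of $u$ is at home exactly when $u$ is not selected, and the job of the tip of $v$ is at home exactly when $v$ is selected. An overlap therefore occurs at the lower ends exactly when neither $u$ nor $v$ is selected. ■

**Proposition 4.1** *The question of Definition 4.1 is NP-hard for one-sided instances of polynomially bounded span.*

**Proof:** Let $Z_0$ be the sum over all jobs of the price of the home, minus the sum of all slot prices. The cost of an admissible schedule is $Z_0$, plus all excesses, plus the prices of the unoccupied slots. So tight schedules cost $Z_0$, and all others cost at least $Z_0+6|V|$. Tight schedules exist by Lemma 4.3, so $Z_0\ge0$.

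Now add $1$ to the finite penalty of every base job, and put $Z:=Z_0+5\kappa$. A schedule that is not tight still costs more than $Z$. A base has length $5$, so a tight schedule costs $Z_0$ plus $5$ for each selected vertex. By Lemma 4.3, the answer is yes exactly when $G$ has a vertex cover of size at most $\kappa$. ■

We next identify the penalty patterns that obstruct $k$-dominance.

**Definition 4.2** An *$m$-cross* is a list of penalty pairs made of two groups $P$ and $Q$ of size $m$, such that:

- the $\alpha$-values in $P$ are distinct and smaller than all those in $Q$;
- the $\beta$-values in $Q$ are distinct and smaller than all those in $P$.

It is *monotone* if $\beta$ is a strictly increasing, strictly decreasing or constant function of $\alpha$ on $P$, and $\alpha$ is such a function of $\beta$ on $Q$.

There are nine *kinds* of monotone cross. The kind and the size determine all comparisons among the $\alpha$-values and among the $\beta$-values.

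**Lemma 4.4** *Suppose that, for every $k$, an ordinal condition $\mathcal C$ contains a list that violates $k$-dominance. Then $\mathcal C$ contains all monotone crosses of some one kind.*

**Proof:** Fix $m$. By Lemma 2.2, some list in $\mathcal C$ has a nonempty sublist $S$ in which every rank is at least $2m-1$. Write $r_S(j)=r'(j)+r''(j)$, where $r'$ counts smaller $\alpha$-values and $r''$ counts smaller $\beta$-values.

A pair with $r''=0$ has $r'\ge2m-1$, so $r'$ takes each of the values $0,\dots,m-1$. The same holds for $r''$. Let $P$ contain one pair for each of these values of $r'$, and let $Q$ contain one for each of these values of $r''$. Then $r''\ge m$ on $P$ and $r'\ge m$ on $Q$. So $P$ and $Q$ are disjoint and form an $m$-cross.

Every sequence of $m^2$ distinct numbers has a strictly monotone subsequence of length $m$ [Erdős and Szekeres (1935)]. Hence every sequence of $m^3$ numbers has a constant or strictly monotone subsequence of length $m$, and every $m^3$-cross contains a monotone $m$-cross. Some kind therefore occurs in $\mathcal C$ for infinitely many $m$. By Definition 1.2, all crosses of that kind belong to $\mathcal C$. ■

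We can now classify all ordinal conditions.

**Theorem 4.1** *Restrict Problem 1.1 to penalties that meet an ordinal condition $\mathcal C$. If $\mathcal C$ implies the $k$-Dominance Condition for some fixed $k$, the problem is solvable in polynomial time. Otherwise it is NP-hard, with penalties encoded in binary, even for half-integral due dates.*

**Proof:** The first statement is Theorem 3.1. For the second, fix the kind given by Lemma 4.4, and apply Lemma 4.1 to an instance from Proposition 4.1. Let $P$ consist of the backward jobs, and let $Q$ consist of the forward jobs and the blockers.

Lemma 4.1 lets us choose the $\alpha$-values in $P$ pairwise distinct, and likewise the $\beta$-values in $Q$. The remaining penalties only have to be at least $2Z+2$. Choose them larger than all values chosen so far, and increasing, decreasing or constant as the kind prescribes. All these choices can be made in polynomial time. The resulting list is a sublist of a monotone cross of the given kind, so it belongs to $\mathcal C$. ■

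## 5 Strong NP-Hardness Near Symmetry

The reduction of Section 4 uses exponentially large penalties. We now give a second reduction with polynomially bounded numbers. It also shows that the symmetric case $\alpha_i=\beta_i$, which meets the Dominance Condition, becomes hard under any fixed relative tolerance. The symbols of the previous construction are redefined here.

Fix $\delta>0$ and an integer $\nu\ge1/\delta$. Let $G$ be a graph with $m\ge1$ edges and no isolated vertex, and let $\kappa\le m$ be a nonnegative integer. Deciding whether $G$ has a 2-coloring with at most $\kappa$ monochromatic edges is NP-complete [Garey et al. (1976)]. Put
$$K:=12m,\qquad B:=10\nu K,\qquad D:=160mBK,\qquad\psi(z):=Bz-z^2.$$
The function $\psi$ is nonnegative and increasing on $[0,K]$. We say that the times $-(D+z)$ and $D+z$ have *offset* $z$. The next lemma builds a job that, apart from the common term $\psi$, has one target offset on each side of time $0$.

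**Lemma 5.1** *For half-integers $a,b\in[0,K]$, one can compute a job and a number $\gamma\ge0$, a multiple of $1/4$, such that for $0\le z\le K$ the cost $f$ of the job satisfies*
$$f(-D-z)=\gamma+\psi(z)+(z-a)^2,\qquad\bigl|f(D+z)-\gamma-\psi(z)-(z-b)^2\bigr|\le\frac1{40m}.$$
*Its due date is an integer in $[-D/2,D/2]$. Its penalties are multiples of $D^{-2}$ in $[B-2K,B+1]$.*

**Proof:** Put $\alpha:=B-2a$ and $\beta_0:=B-2b$. Both are integers in $[0.8B,B]$. The linear function
$$\theta(d):=\alpha(D+d)-a^2-\beta_0(D-d)+b^2$$
has slope at most $2B$. It is negative at $-D/2$ and positive at $D/2$, because $0.7BD>K^2$. Take as due date the least integer $d$ with $\theta(d)\ge0$. Then $|d|\le D/2$ and $\theta(d)<2B$.

Let $\mu$ be $\theta(d)/(D-d)$ rounded down to a multiple of $D^{-2}$, so that $0\le\mu\le4B/D\le1$. Put $\beta:=\beta_0+\mu$ and $\gamma:=\alpha(D+d)-a^2\ge0$. Since $\psi(z)+(z-a)^2=\alpha z+a^2$, the first equation holds. In the same way,
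$$f(D+z)=\gamma+\psi(z)+(z-b)^2+[\mu(D-d)-\theta(d)]+\mu z.$$
The bracket lies in $[-2/D,0]$, and $0\le\mu z\le4BK/D=1/(40m)$. ■

We call this job a *link* with *targets* $(a,b)$.

*Windows.* Each vertex gets a window at negative times, and each edge gets one at positive times. A window covers the offsets $[x,x+h+3/2]$, where $x\ge0$ is an integer, and $h$ is the degree for a vertex and $2$ for an edge. The next window on the same side begins at offset $x+h+5$. Starting from $x=0$ on each side, all offsets stay in $[0,K]$. The offsets $x+1,\dots,x+h$ are the *ports* of the window.

*Links.* Call one end of each edge its first end. For each incidence of a vertex $v$ with an edge $e$, reserve a private port $a$ of $v$ and a private port $b$ of $e$, and create two links:

- if $v$ is the first end of $e$, their targets are $(a,b+\frac12)$ and $(a+\frac12,b)$;
- otherwise their targets are $(a,b)$ and $(a+\frac12,b+\frac12)$.

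There are $4m$ links and $4m$ ports. Let $Y$ be the sum of the numbers $\gamma$ of all links, plus the sum of $\psi(z+\frac12)$ over all ports $z$. Put $\Gamma:=8(Y+m)$ and $H:=\nu\Gamma$.

*Clamps.* For each bounded window, let
$$\lambda:=2\sum_{i=1}^h\bigl[\psi(x+i+\tfrac12)-\psi(x+i)\bigr],$$
so that $0\le\lambda\le2Y\le\Gamma$. The window gets two more jobs, called *clamps*:

- the inner clamp is due at offset $x+\frac12$, and its penalty for moving toward time $0$ is $H+\lambda$;
- the outer clamp is due at offset $x+h+1$, and its penalty for moving away from time $0$ is $H$.

The other penalty of each clamp is $H+\Gamma$.

With $\omega$ the number of bounded windows, put
$$Z:=\omega H/2+Y+\kappa/4+1/8.$$
The unbounded window begins at $D+K+\lceil Z\rceil+3$. Multiplying $Z$ and all penalties by $8D^2$ makes them integers, as Definition 4.1 requires. We argue with the unscaled values.

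A schedule is *regular* if each bounded window has a *shift* $s\in\{0,\frac12\}$ and holds, at the offsets $x+s,x+1+s,\dots,x+h+1+s$, its inner clamp, then $h$ links, then its outer clamp.

**Lemma 5.2** *Every admissible schedule of cost at most $Z$ is regular.*

**Proof:** A job in the unbounded window would cost more than $Z$. A bounded window holds at most $h+2$ jobs, and these capacities add up to the number of jobs. So each bounded window is full. Its jobs have offsets $x+i+s_i$ for $0\le i\le h+1$, where $s_0\le\dots\le s_{h+1}$ lie in $\{0,\frac12\}$.

If the inner clamp is on time, all $s_i$ equal $\frac12$. If the outer clamp is on time, all $s_i$ equal $0$. Hence they are not both on time, and each pair of clamps costs at least $H/2$.

Since $Z<\omega H/2+\Gamma/2$, each pair costs less than $(H+\Gamma)/2\le H$. So one clamp of the pair is on time, and the other deviates by exactly $\frac12$ in its cheaper direction. This places both clamps as required, and the links fill the remaining positions. ■

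**Theorem 5.1** *For every fixed $\delta>0$, Problem 1.1 is strongly NP-hard, even if the due dates are half-integral and the penalties are positive integers with $\max(\alpha_i,\beta_i)\le(1+\delta)\min(\alpha_i,\beta_i)$ for all $i$.*

**Proof:** Consider a regular schedule. The clamps of a window cost $(H+\lambda)/2$ if $s=0$ and $H/2$ if $s=\frac12$. By the choice of $\lambda$, their cost plus the terms $\psi$ of the links in that window equals $H/2+\sum_{i=1}^h\psi(x+i+\frac12)$ for either shift.

Let $X$ be the sum, over all links, of the squared distance from the offset of the link to its target on the side where it is placed. This is a multiple of $1/4$. By Lemma 5.1, the cost of the schedule is within $1/10$ of $\omega H/2+Y+X$. So the cost is at most $Z$ if and only if $X\le\kappa/4$.

Suppose $G$ has a 2-coloring with at most $\kappa$ monochromatic edges. Use the colors as the shifts of the vertices, and give each edge the shift of its first end. Place the two links of each incidence at its two shifted ports. At a first end, both links can be put on target. The same holds at the second end of a bichromatic edge. At the second end of a monochromatic edge, one link is on target and the other misses by $\frac12$. Thus $X\le\kappa/4$.

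Conversely, take an admissible schedule of cost at most $Z$. It is regular by Lemma 5.2, and $X\le\kappa/4$, so at most $\kappa$ links are off target. If both links of an incidence are on target, they lie on opposite sides of time $0$, because their targets on one side are only $\frac12$ apart. The shifts of the vertex and the edge are then equal at a first end, and different at a second end. So an edge whose four links are on target has ends with different shifts. The shifts therefore color $G$ with at most $\kappa$ monochromatic edges.

Finally, scale the instance and apply Lemma 4.1, leaving all penalties unchanged. Give each blocker two equal penalties, namely twice the scaled bound plus $2$. The span and all numbers are polynomially bounded in $m$. The ratio of the two penalties is $1$ for a blocker, at most $(H+\Gamma)/H=1+1/\nu$ for a clamp, and at most $(B+1)/(B-2K)\le1+1/\nu$ for a link. ■

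## 6 Conclusions

The Dominance Condition is the first level of a hierarchy of conditions, and each fixed level makes the unit-time earliness and tardiness problem polynomially solvable. Unless P = NP, every tractable ordinal condition lies within one of these levels. Without restrictions the problem is strongly NP-hard. Doubling the time scale in Theorem 5.1 shows that this is so already for integer due dates and a common processing time of $2$.

Two questions remain. We do not know whether the running time $n^{O(k+1)}$ can be improved to $h(k)\,n^{O(1)}$ for some function $h$. We also do not know which of the hard ordinal conditions are hard in the strong sense.
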